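# Eigenvalue correction can make the primal dual semismooth Newton method for semidefinite programming converge sublinearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method SSNCP of Deng, Hu, Deng and Wen sets small eigenvalues to zero after each Newton step, which places the iterates on a manifold. It was stated to converge superlinearly under a local error bound, without strict complementarity. We show that the correction can instead cause sublinear convergence. For each $n\ge3$ we construct a strictly feasible semidefinite program of order $n$ that satisfies the error bound. With a Bouligand Jacobian and admissible line search parameters, every step is accepted and the residual has exact order $k^{-1/2-2^{1-n}}$. The starting points concerned have density one in the manifold at a degenerate solution, and $1/2$ is the limiting exponent that the line search permits. With the Jacobian of the published implementation, the corrected step has spurious fixed points near every solution whose dual slack is not of maximal rank. For an averaged Jacobian, we prove that an error bound relative to the manifold is necessary and sufficient for quadratic residual decrease with steps of the order of the residual. Finally, the stated complexity $\widetilde O(\varepsilon^{-3/2})$ does not hold uniformly over problems with bounded data, for any admissible safeguard exponent.

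## 1 Introduction

This paper asks how fast a semismooth Newton method with eigenvalue correction can solve the semidefinite program (SDP)

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

when solutions are not isolated and strict complementarity (SC) fails at some of them. Here $C\in\mathbb S^n$, and $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear.

The method SSNCP (Deng et al., 2025a) applies regularized Newton steps to a monotone optimality system $F(w)=0$. After each step it rounds the small eigenvalues of an associated matrix to zero. The iterates then lie on a fixed-rank manifold $\mathcal M$ along which $F$ is smooth. From this smoothness and a local error bound, the authors conclude that the convergence is superlinear.

An error bound guarantees that a point with small residual is close to some solution. That solution may have larger rank, in which case the correction puts it out of reach. We determine how much speed is lost in this way, and which hypothesis prevents the loss.

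### 1.1 Literature review

For smooth equations, an error bound can replace nonsingularity in the analysis of regularized Newton-type methods (Yamashita and Fukushima, 2001; Fan and Yuan, 2005). Hu et al. (2025) and Deng et al. (2025b) obtain semismooth versions under SC.

Feng et al. (2025) use eigenvalue correction for nonlinear SDP and prove quadratic convergence when one selected Jacobian is nonsingular. Lin et al. (2026) extend this to sparsity constraints. Bao et al. (2026) study the optimality system on strata of fixed inertia. They introduce a stratum-restricted error bound and show that it can hold when the ordinary bound fails. Our examples have the opposite behavior. In the convergence theorems of these three works, the solution is isolated within its stratum. Ding et al. (2026) and Ge et al. (2026) treat nonunique multipliers by corrections in polyhedral problems. We know of no earlier lower bound for eigenvalue-corrected Newton methods under the error bound.

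Slow convergence is well understood when the error bound fails. Singular solutions can attract Newton-type methods (Fischer et al., 2019). The order of contact determines the rates of proximal and projection methods (Bauschke et al., 2016; Ochiai et al., 2021). We use the same kind of scalar recursion, together with Khachiyan's repeated squaring (see Pataki and Touzov, 2024). The difference is that our problems satisfy the error bound, and the singularity is created by the algorithm.

### 1.2 Contributions

A generalized Jacobian of $F$ is determined by an operator $0\preceq D_0\preceq I$ on the zero-eigenvalue block. SSNCP allows any Clarke Jacobian, and its implementation takes $D_0=0$. We use a fixed threshold and, except in Remark 6, exact linear solves.

(1) We obtain exact sublinear rates on explicit SDPs of order $n$ that satisfy both Slater conditions and the error bound (Theorem 5). Let $p=2^{n-2}+1$. From most points of $\mathcal M$ near a degenerate solution, the residual of the corrected iteration has order $k^{-p/(p-2)}$ if $D_0$ stays away from $0$ and $I$. It has order $k^{-p/(2p-2)}$ if $D_0=I$. For an admissible slack sequence, SSNCP accepts all these steps. The second exponent tends to $1/2$, which is optimal for accepted runs (Proposition 7).

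(2) Other Jacobians do not restore superlinear convergence from a whole neighborhood in $\mathcal M$. On a $3\times3$ problem, from an open set of starting points, no sequence of Clarke Jacobians and regularization parameters below a prescribed multiple of the residual is locally faster than linear (Theorem 8). For $D_0=0$, spurious fixed points accumulate at every solution whose dual slack is not of maximal rank (Theorem 9).

(3) For $D_0=\delta I$ with $0<\delta<1$, the corrected step has length $O(\|F\|)$ and reduces the residual quadratically exactly when an error bound holds relative to $\mathcal M$ (Theorem 11). Under the ordinary error bound, this covers all relative interior solutions.

(4) With $D_0=0$ and safeguard exponent $\beta\in(1/3,1)$, SSNCP can need $\Omega(\varepsilon^{-1/(1-\beta)})$ iterations to reach $\|F\|^2\le\varepsilon$ on problems with bounded data depending on $\varepsilon$. This exponent exceeds $3/2$. For $\beta=1$ and suitable parameters, one fixed problem violates the stated complexity (Theorem 12).

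### 1.3 Notation

Matrix indices run from $0$ to $n-1$, and $E_{ij}=e_ie_j^\top$. Matrices carry the Frobenius norm, and $\Pi$ is the projection onto the positive semidefinite cone. For surjective $\mathcal A$ we put $\mathcal A^\dagger=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$. For nonnegative quantities, $u\asymp v$ means $u=O(v)$ and $v=O(u)$. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, constants depend only on the problem and the algorithm parameters. A superscript $+$ marks a quantity after one step.

### 1.4 Organization

Section 2 recalls the method, and Section 3 constructs the hard instances. Section 4 proves the local results and the complexity bound. Section 5 concludes.

## 2 Preliminaries

### 2.1 A monotone nonlinear system

Fix $\sigma>0$. For $w=(y,X)$, put $S(y)=C-\mathcal A^*y$ and $Z=Z(w)=X-\sigma S(y)$. For problem (1), the system of Deng et al. (2025a, Section 3.4) is

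$$F(w)=(F_y,F_X)=\big(\mathcal A\Pi(Z)-b,\ \sigma^{-1}(X-\Pi(Z))\big).$$

We write $f=f(w)=\|F(w)\|$. The zero set $W_*$ consists of the KKT pairs. The *local error bound* is

$$\operatorname{dist}(w,W_*)=O(f(w))\quad\text{for all $w$ within a fixed distance of }W_*. \tag{2}$$

For $D\in\partial\Pi(Z)$ and $d=(d_y,d_X)$, the generalized Jacobian is

$$Jd=\big(\mathcal ADH,\ \sigma^{-1}(d_X-DH)\big),\qquad H=d_X+\sigma\mathcal A^*d_y .$$

We use the following description of $D$ (Pang et al., 2003, Lemma 11). In an eigenbasis of $Z$ with eigenvalues $\lambda_i$, it multiplies the entry $(i,j)$ by

$$\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|}$$

unless $\lambda_i=\lambda_j=0$. On the zero-eigenvalue block it acts as a self-adjoint operator $D_0$ with $0\preceq D_0\preceq I$. Every $D_0=\delta I$ with $\delta\in[0,1]$ occurs. Direct expansion gives

$$\sigma\langle d,Jd\rangle=\|d_X-DH\|^2+\langle H,(D-D^2)H\rangle\ge0. \tag{3}$$

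Hence $\|(J+\tau I)^{-1}\|\le1/\tau$ for $\tau>0$.

### 2.2 The corrected method

Let $Z(w)=\sum_i\lambda_iq_iq_i^\top$ be a spectral decomposition. The correction with threshold $\theta$ is

$$\mathcal P_\theta(w)=\Big(y,\ X-\sum_{|\lambda_i|<\theta/2}\lambda_iq_iq_i^\top\Big),$$

and the *corrected step* is

$$w^+=\mathcal P_\theta(w+d),\qquad (J+\tau I)d=-F(w). \tag{4}$$

At iteration $k\ge1$, SSNCP tries (4) with $\tau=\kappa\gamma^if_k$ for $i=0,\dots,i_{\max}$, where $f_k=f(w^k)$. It accepts the first trial point satisfying

$$f(w^+)\le\nu\max_{\max(1,k-\zeta+1)\le j\le k}f_j+\varsigma_k. \tag{5}$$

If all trials fail, it takes an uncorrected *safeguard step* with $\tau=\kappa_1k^\beta$. The admissible parameters are $\kappa>0$, $\gamma>1$, $\nu\in(0,1)$, an integer $\zeta\ge1$, $\kappa_1\ge1$, $\beta\in(1/3,1]$, and $\varsigma_k\ge0$ with $\sum_k\varsigma_k^2<\infty$.

Given $w_*\in W_*$, let $\bar\theta$ be the least modulus of a nonzero eigenvalue of $Z_*=Z(w_*)$. Let $\mathcal M$ be the manifold of all $w$ for which $Z(w)$ has the inertia of $Z_*$. We always fix $\theta\in(0,\bar\theta)$. Then $\mathcal P_\theta$ maps a neighborhood of $w_*$ into $\mathcal M$.

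Deng et al. (2025a, Sections 4.2 and 4.3) make the following two assertions when the dual problem is solvable and strictly feasible.

- **(L)** Suppose that (2) holds, and that some iterate lies in $\mathcal M$, is close to $w_*$, and has $w_*$ as its nearest solution. Then all later steps are accepted with $i=0$, and the convergence is superlinear. Errors of norm at most $c_\eta f^2$ in the Newton equation are permitted.
- **(G)** If $\varsigma_k=O(k^{-5/3})$, then $f_k^2\le\varepsilon$ is reached within $\widetilde O(\varepsilon^{-3/2})$ iterations.

## 3 Hard instances

In this section $C=0$ and $\mathcal A$ is surjective. We assume that the range of $\mathcal A^*$ contains a positive definite matrix, that some $X^\circ\succ0$ is feasible, and that $E_{00}$ is feasible. Both Slater conditions then hold, and the feasible set $\mathcal X$ is compact. We take $w_*=(0,E_{00})$, so that $\bar\theta=1$.

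### 3.1 The error bound and the Newton step

**Lemma 1.** *We have $W_*=\{0\}\times\mathcal X$, and $\operatorname{dist}(w,W_*)=O(f)$ on every bounded set. In particular, (2) holds.*

*Proof.* Clearly $F$ vanishes on $\{0\}\times\mathcal X$. Let $N=\Pi(Z)-Z\succeq0$. Then $N=-\sigma(\mathcal A^*y+F_X)$ and $\langle N,\Pi(Z)\rangle=0$. On a bounded set,

$$\langle N,X^\circ\rangle=\langle N,X^\circ-\Pi(Z)\rangle=\sigma\langle y,F_y\rangle-\sigma\langle F_X,X^\circ-\Pi(Z)\rangle=O(f).$$

Thus $N=O(f)$ and $y=O(f)$. The matrix $X'=\Pi(Z)-\mathcal A^\dagger F_y$ satisfies $\mathcal AX'=b$, $X'-X=O(f)$ and $X'\succeq-O(f)I$. A convex combination of $X'$ and $X^\circ$, with weight $O(f)$ on $X^\circ$, therefore lies in $\mathcal X$. ∎

For $w\in\mathcal M$ we have $Z=vv^\top$ and

$$F(w)=(g,-\mathcal A^*y),\qquad g=\mathcal AZ-b.$$

Let $P$ be the orthogonal projector onto the tangent space $\{vu^\top+uv^\top\}$ of the rank-one matrices. Let $P_*$ be its value at $Z_*$. Put $H_T=PH$ and $H_N=H-H_T$, so that $DH=H_T+D_0H_N$.

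**Lemma 2.** *Consider (4) at $w\in\mathcal M$. Put $\omega=1+\sigma\tau$, $\mu=y+\omega d_y$ and $\tilde g=g-\tau y/\omega$. Then*

$$g+\mathcal AH_T=-\mathcal AD_0H_N-\tau(\mu-y)/\omega, \tag{6}$$

$$(\omega I-D)H=\sigma\mathcal A^*\mu,\qquad \tau H_T=P\mathcal A^*\mu, \tag{7}$$

$$\tau\|DH\|^2\le\langle\mathcal A^*\mu,DH\rangle\le-\langle\mu,\tilde g\rangle. \tag{8}$$

*If $w$ is near $w_*$ and $H$ is small, then also*

$$y^+=(\mu+\sigma\tau y)/\omega,\qquad Z^+=Z+H_T+O(\|H\|^2). \tag{9}$$

*Proof.* The two Newton equations are $\mathcal ADH+\tau d_y=-g$ and $\omega d_X-DH=\sigma\mathcal A^*y$. The first is (6). Substituting $d_X=H-\sigma\mathcal A^*d_y$ in the second, and then applying $P$, gives (7).

The left inequality in (8) follows from (7) and $(\omega I-D)D\succeq\sigma\tau D^2$. For the right one, take the inner product of $\mathcal ADH+\tau\mu/\omega=-\tilde g$ with $\mu$.

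Finally, $y^+=y+d_y$, and $Z^+$ is the rank-one truncation of $Z+H$. This truncation is smooth near $Z_*$ and has derivative $P$ at $Z$. ∎

### 3.2 A family with high order of contact

For $n\ge3$, consider (1) with $C=0$ and the $n$ constraints

$$\operatorname{tr}X=1,\qquad X_{jj}-X_{0,j+1}=0\quad(1\le j\le n-2),\qquad X_{1,n-1}=0. \tag{10}$$

These constraints are linearly independent, and $E_{00}$ satisfies them. So does the matrix

$$X^\circ=\frac1{2n-1}\Big(nE_{00}+\sum_{j\ge1}E_{jj}+\sum_{j\ge2}(E_{0j}+E_{j0})\Big),$$

which is positive definite by a Schur complement. Hence Lemmas 1 and 2 apply.

Let $a$ be the last unit vector of $\mathbb R^n$, and let $p=2^{n-2}+1$. Consider the curve $vv^\top/\|v\|^2$ with

$$v=(1,s,s^2,s^4,\dots,s^{2^{n-2}}).$$

It satisfies every constraint except the last. Parametrize it by arc length as $\Gamma(t)$, with $\Gamma(0)=E_{00}$ and $\Gamma'(0)=(E_{01}+E_{10})/\sqrt2$. Then

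$$\mathcal A\Gamma(t)-b=\varphi(t)a,\qquad \varphi(t)=c_0t^p(1+O(t)),$$

where $\varphi$ is analytic and $c_0>0$.

For $Z$ near $Z_*$, let $t=t(Z)$ be the parameter of the nearest point of $\Gamma$. This is a smooth function. Define

$$Y=Z-\Gamma(t),\qquad K=\Gamma'(t),\qquad g_\perp=g-\langle a,g\rangle a,\qquad r=\|\mathcal A^\dagger g_\perp\|+\|y\|.$$

Then $Y\perp K$, $\nabla t(Z)=K+O(\|Y\|)$, $\mathcal AK=\varphi'(t)a$ and $g=\varphi(t)a+\mathcal AY$. Thus $t$ is the position along the curve. The next lemma shows that $r$ measures the deviation from it.

**Lemma 3.** *Let $w\in\mathcal M$, and let $\epsilon=\|w-w_*\|$ be small. Every $U=PU$ satisfies*

$$\|U\|=O(\|\mathcal AU\|+|\langle U,K\rangle|). \tag{11}$$

*Moreover, $PY=Y+O(r^2)$, $PK=K+O(r)$, and*

$$r\asymp\|Y\|+\|y\|,\quad \langle a,g\rangle=\varphi(t)+O(\epsilon r),\quad f\asymp r+|t|^p,\quad \epsilon\asymp r+|t|. \tag{12}$$

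*Proof.* The range of $P_*$ consists of the matrices supported on row and column $0$. On this space,

$$\mathcal AU=(U_{00},-U_{02},\dots,-U_{0,n-1},0).$$

The kernel is spanned by $\Gamma'(0)$, and the image is $a^\perp$. This gives (11) at $w_*$, and nearby by continuity. It also gives $P_*\mathcal A^*a=0$, so $P\mathcal A^*a=O(\epsilon)$.

Both $Z$ and $\Gamma(t)$ lie on the rank-one manifold, and $K$ is tangent to it at $\Gamma(t)$. Hence $PY=Y+O(\|Y\|^2)$ and $PK=K+O(\|Y\|)$. Applying (11) to $PY$ gives $\|\mathcal AY\|\asymp\|Y\|$, whereas $\langle a,\mathcal AY\rangle=O(\epsilon\|Y\|)$. Therefore $\|g_\perp\|\asymp\|Y\|$, and (12) follows. ∎

The point $(0,\Gamma(t))$ is thus within $O(|t|^p)$ of a solution. Its distance to the nearest solution in $\mathcal M$, however, has order $|t|$.

## 4 Convergence analysis

### 4.1 Sublinear local convergence

We consider two rules for choosing the Jacobian, each with an exponent $q$.

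- **(I)** $\delta I\preceq D_0\preceq(1-\delta)I$ for a fixed $\delta>0$, and $q=p-2$. The operator $D_0$ may change from step to step.
- **(II)** $D_0=I$, and $q=2p-2$.

**Lemma 4.** *Consider problem (10) with $\tau=\kappa f$ and either rule. There is $\varrho<1$ such that, for $w\in\mathcal M\setminus\{w_*\}$ near $w_*$,*

$$r^+\le\varrho r+O(|t|^p),\qquad |t^+-t|=O(|t|^{p-1}+r^{3/2}). \tag{13}$$

*For each fixed $L$, if $r\le L|t|^p$ and $t$ is small enough, then*

$$|t|-|t^+|\asymp|t|^{q+1}. \tag{14}$$

*Proof.* *Rule (I).* By (7),

$$H_N=\sigma(\omega I-D_0)^{-1}(I-P)\mathcal A^*\mu .$$

Hence $H_N=O(\|\mu\|)$. Since $\|P\mathcal A^*\mu\|=\tau\|H_T\|$, $\tau$ is small and $\mathcal A^*$ is injective,

$$\langle\mathcal A^*\mu,DH\rangle\ge\tau\|H_T\|^2+c\|(I-P)\mathcal A^*\mu\|^2\ge\tfrac\tau2\|H_T\|^2+c\|\mu\|^2.$$

On the other hand, $\tilde g=\varphi a+\mathcal APY+O(f^2)$. By (7),

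$$-\langle\mu,\tilde g\rangle=-\varphi\langle\mu,a\rangle-\tau\langle H_T,Y\rangle+O(f^2\|\mu\|).$$

Insert both relations in (8), and apply Young's inequality to the last two terms. As $\tau\|Y\|^2=O(f^3)$, we obtain

$$c\|\mu\|^2\le-\varphi\langle\mu,a\rangle+O(f^3). \tag{15}$$

Thus $\mu=O(\rho)$, where $\rho=|t|^p+r^{3/2}=O(f)$.

Next, (7) and $PK=K+O(f)$ give

$$\langle H_T,K\rangle=\tau^{-1}\varphi'\langle\mu,a\rangle+O(\rho)=O(|t|^{p-1}+\rho).$$

By (6), $\mathcal AH_T=O(f)$. So (11) yields $H=O(|t|^{p-1}+f)$. Because $p\ge3$, it follows that $\|H\|^2=O(|t|^{p+1}+f^2)$. Now (6), (9) and $\nabla t=K+O(f)$ show that $y^+=O(\rho)$ and

$$g^+=-\mathcal AD_0H_N+O(|t|^{p+1}+f^2),\qquad t^+-t=\tau^{-1}\varphi'\langle\mu,a\rangle+O(\rho). \tag{16}$$

In particular $r^+=O(\rho)$, and (13) follows.

Suppose now that $r\le L|t|^p$. Then $f\asymp\rho\asymp|t|^p$ and $t^+=t+O(t^2)$. Applying (12) at $w^+$ gives $\|g^+\|\ge c|t|^p$. By (16), $\|H_N\|\ge c|t|^p$, and so $\|\mu\|\asymp|t|^p$. Inequality (15) now gives

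$$-\varphi\langle\mu,a\rangle\asymp|t|^{2p}.$$

Since $\varphi'/\varphi=(p+O(t))/t$, the term $\tau^{-1}\varphi'\langle\mu,a\rangle$ in (16) has the sign of $-t$ and order $|t|^{p-1}$. It dominates the remainder $O(|t|^p)$, which proves (14).

*Rule (II).* Here $D=I$, and (7) reads $\tau H=\mathcal A^*\mu$. So $H$ lies in the range of $\mathcal A^*$, and $\mu=O(\tau\|H\|)$. Put $G=\mathcal A^\dagger g$. From (6) and (9),

$$H=-G+O(f^2),\qquad Z^+=Z-PG+O(f^2),\qquad y^+=O(f^2).$$

The last constraint matrix is orthogonal to the others and has squared norm $1/2$. Thus $\mathcal A\mathcal A^*a=a/2$. Let $Q$ be the orthogonal projector onto $V=\mathcal A^*(a^\perp)$. Then

$$G_\perp:=\mathcal A^\dagger g_\perp=Q(Z-Z_*),$$

and $G-G_\perp$ is a multiple of $\mathcal A^*a$, which $P_*$ annihilates. Hence

$$G_\perp^+=(I-QP_*Q)G_\perp+O(\epsilon f).$$

Since $\mathcal AP_*$ has image $a^\perp$, the projector $P_*$ is injective on $V$. So $I-QP_*Q$ has norm less than one on $V$. Together with (12), this gives the first estimate in (13).

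Finally,

$$t^+-t=-\langle K,G\rangle+O(f^2)=-2\varphi'\langle a,g\rangle+O(f^2).$$

This gives the second estimate in (13). If $r\le L|t|^p$, the right side equals $-2\varphi\varphi'+O(|t|^{2p})$, which proves (14). ∎

**Theorem 5.** *Consider problem (10), which satisfies both Slater conditions and (2). Fix $\sigma,\kappa>0$ and $\theta\in(0,1)$, and use rule (I) or (II). Let $w^1\in\mathcal M\setminus\{w_*\}$ be sufficiently close to $w_*$, with*

$$|Z(w^1)_{01}|\ge\|w^1-w_*\|^{5/4}. \tag{17}$$

*Then the iteration (4) with $\tau=\kappa f_k$ converges to $w_*$, and as $k\to\infty$,*

$$f_k\asymp k^{-p/q},\qquad \|w^k-w_*\|\asymp k^{-1/q}.$$

*With the admissible slack $\varsigma_k=1/(\sqrt k\log(k+1))$, SSNCP accepts every one of these steps with $i=0$.*

The function $Z_{01}$ has nonzero differential on $\mathcal M$ at $w_*$. The points excluded by (17) therefore occupy only a fraction $O(\epsilon^{1/4})$ of the $\epsilon$-ball in $\mathcal M$.

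*Proof.* We have $t=\sqrt2Z_{01}+O(\epsilon^2)$ and $r=O(\epsilon)$. So (17) implies $r_1\le|t_1|^{3/4}$ near $w_*$.

Whenever $r\le|t|^{3/4}$ and $t$ is small, (13) gives

$$t^+=t\big(1+O(|t|^{1/8})\big),\qquad r^+\le|t^+|^{3/4}.$$

It also shows that $u=r/|t|^p$ satisfies $u^+\le\varrho_1u+c_1$, with constants $\varrho_1\in(0,1)$ and $c_1>0$. Put $L=1+c_1/(1-\varrho_1)$.

Since $u_1\le|t_1|^{-p}$, the bound $u\le L$ is reached within $k_1=O(\log(1/|t_1|))$ steps. During these steps $t$ changes by a factor $(1+O(|t_1|^{1/8}))^{k_1}=1+o(1)$, so the estimates remain applicable.

From then on, $u\le L$ is preserved and $|t|$ decreases according to (14). That relation gives $|t^+|^{-q}-|t|^{-q}\asymp1$. Consequently,

$$|t_k|\asymp(k+|t_1|^{-q})^{-1/q},$$

with constants independent of $w^1$. Both rates follow from (12).

It remains to check (5). For $k\le k_1$ we have $f_{k+1}=O(|t_1|^{3/4})\le\varsigma_{k_1}\le\varsigma_k$ when $t_1$ is small. For $k>k_1$ we have $f_{k+1}=O((k+|t_1|^{-q})^{-p/q})$. Since $p/q>1/2$, this is also at most $\varsigma_k$ when $t_1$ is small. ∎

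**Remark 6.** Assertion (L) also requires $w_*$ to be the solution nearest to one iterate. One permitted inexact solve arranges this. Start from $w^1=(0,(1+s)E_{00})$ with small $s>0$. Its nearest solution is $w_*$, because $X_{00}\le1$ on $\mathcal X$.

Here $f=s$ and $F(w^1)=J(w^1-w_*)$, so the exact step is $O(s)$. The matrix $U=E_{01}+E_{10}$ is tangent and satisfies $\mathcal AU=0$. Hence $J(0,U)=0$, and (7) shows that the exact step has $H_{01}=0$. An error $\frac12c_\eta s^2(0,U)$ in the Newton equation adds $\frac{c_\eta s}{2\kappa}(0,U)$ to the step.

Then $|Z(w^2)_{01}|\asymp s\asymp\|w^2-w_*\|$, so $w^2$ satisfies (17). Exact steps from $w^2$ have the rates of Theorem 5. Thus (L) fails under both rules.

Under rule (II), $p/q=1/2+2^{1-n}$. The limit $1/2$ cannot be lowered.

**Proposition 7.** *On any SDP, a run in which all but finitely many steps satisfy (5) has $\sum_kf_k^2<\infty$.*

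*Proof.* Put $\vartheta=\nu^{1/\zeta}$ and $V_k=\max_{0\le i<\zeta}\vartheta^if_{k-i}$. For large $k$, (5) gives $f_{k+1}\le\vartheta V_k+\varsigma_k$. Hence $V_{k+1}\le\vartheta V_k+\varsigma_k$. Convolution with the sequence $(\vartheta^k)$ preserves square summability, and $f_k\le V_k$. ∎

So, for accepted runs, adding the hypotheses of (L) does not improve the worst-case exponent that the test (5) already enforces.

### 4.2 Arbitrary generalized Jacobians

We now let the Jacobian and the regularization parameter be chosen with full knowledge of the problem. Taking $\bar\kappa=\kappa\gamma^{i_{\max}}$ below covers every trial step of SSNCP.

**Theorem 8.** *Given $\bar\kappa>0$, let $R=1/(10\bar\kappa)$ and $\theta\in(0,R)$. Consider (1) with $n=3$, $C=0$ and*

$$X_{00}+\tfrac1{20}(X_{11}+X_{22})=R,\qquad X_{11}-X_{22}=0,\qquad 2X_{12}=0.$$

*Both Slater conditions and (2) hold. There are a neighborhood $\mathcal U$ of $w_*=(0,RE_{00})$ and a relatively open set $\Omega\subset\mathcal M$ accumulating at $w_*$ with the following property. If $w^1\in\Omega$, then every sequence of steps (4), with arbitrary Clarke Jacobians and $0<\tau_k\le\bar\kappa f_k$, satisfies*

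$$f_k\ge c(w^1)\,9^{-k},\qquad c(w^1)>0,$$

*for as long as it stays in $\mathcal U$.*

*Proof.* Scaling $(b,w,\theta)$ by a common positive factor scales $F$ and leaves $J$ unchanged. We may therefore assume that $R=1$ and $\tau\le f/10$. A multiple of $I$ is feasible, so Lemmas 1 and 2 apply.

Write $Z=vv^\top$ with $v=(v_0,z)$, where $v_0$ is near $1$ and $z\in\mathbb R^2\cong\mathbb C$. Then

$$g=(v_0^2+|z|^2/20-1,\ z^2),\qquad \|y\|\le\|\mathcal A^*y\|\le\sqrt2\|y\|.$$

We claim that, near $w_*$,

$$0<f\le|z|/2\quad\Longrightarrow\quad |z^+|\ge|z|/3\ \text{ and }\ f^+\le|z^+|/2. \tag{18}$$

For $U=vu^\top+uv^\top$ with $u=(u_0,u')\in\mathbb R\times\mathbb C$, we have

$$\mathcal AU=\big(2v_0u_0+\operatorname{Re}(\bar zu')/10,\ 2zu'\big),\qquad \|U\|^2=(1+o(1))(4u_0^2+2|u'|^2).$$

So $\mathcal A$ maps the tangent space bijectively onto $\mathbb R\times\mathbb C$. Its inverse $\mathcal B$ satisfies

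$$\|\mathcal B(\xi_0,\xi')\|^2=(1+o(1))\Big(\xi_0^2+\frac{|\xi'|^2}{2|z|^2}\Big).$$

Assume $0<f\le|z|/2$. Then $\tau\le|z|/20$ and $\|\tau y\|\le|z|^2/40$. The two components of $\tilde g$ are at most $(1/2+o(1))|z|$ and $1.025|z|^2$ in modulus. Thus $\|\mathcal B\tilde g\|\le0.89|z|$.

By (7), $\langle\mu,\xi\rangle=\tau\langle H_T,\mathcal B\xi\rangle$ for every $\xi$. Also $\|H_T\|\le\|DH\|$. Taking $\xi=\tilde g$ in (8), and then $\xi=\mu$, gives

$$\|DH\|\le0.89|z|,\qquad \|\mu\|\le\tau\le|z|/20.$$

Hence $H=O(|z|)$ by (7). By (9), the pair $(Z_{01},Z_{02})=v_0z$ moves by at most $\|H_T\|/\sqrt2+O(|z|^2)\le0.63|z|$. This proves $|z^+|\ge|z|/3$.

The complex component of $g^+$ is $(z^+)^2=O(|z|^2)$. The normal part of the first constraint matrix has norm $\sqrt2/20+o(1)$. By (6) and (9), the real component of $g^+$ is therefore at most $0.064|z|$ in modulus. Also $\|\mathcal A^*y^+\|\le0.071|z|$. So $f^+\le0.14|z|\le|z^+|/2$, which proves (18).

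Let $\Omega$ be the set of points of $\mathcal M$ near $w_*$ with $0<f<|z|/2$. It contains the points with $y=0$, $g=(0,z^2)$ and small $z\ne0$. By (18), $f_k\ge|z_k|^2\ge9^{1-k}|z_1|^2$. ∎

### 4.3 The implemented Jacobian

For $D_0=0$, no special construction is needed.

**Theorem 9.** *Let $w_*=(y_*,X_*)$ be a KKT pair of any problem (1). Suppose that some dual solution $y'$ has $\operatorname{rank}S(y')>\operatorname{rank}S(y_*)$. Let $D_0=0$ and $\theta\in(0,\bar\theta)$. Every neighborhood of $w_*$ contains a point $w^1\in\mathcal M\setminus W_*$ with the following properties.*

1. *It is a fixed point of (4) for every $\tau>0$.*
2. *SSNCP started at $w^1$ accepts only finitely many trial points. For all large $k$,*
$$f_{k+1}/f_k=\big(1+1/(\sigma\kappa_1k^\beta)\big)^{-1}.$$
3. *Uncorrected Newton steps from $w^1$ with $\tau=\kappa f$ converge Q-quadratically.*

*Proof.* For small $s>0$, let $\hat y=y_*+s(y'-y_*)$ and $\hat S=S(\hat y)$. Then $X_*\hat S=0$ and $\operatorname{rank}\hat S>\operatorname{rank}S(y_*)$. Let $B$ be the part of the spectral decomposition of $\hat S$ with eigenvalues below $\theta/(2\sigma)$. For small $s$, we have $B\ne0$, $B=O(s)$ and $\operatorname{rank}(\hat S-B)=\operatorname{rank}S(y_*)$.

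For $\alpha\in[0,1]$, put $w(\alpha)=(\hat y,X_*+\alpha\sigma B)$. Then

$$Z(w(\alpha))=X_*-\sigma(\hat S-\alpha B),\qquad F(w(\alpha))=(0,\alpha B),\qquad \mathcal P_\theta(w(\alpha))=w(1)\in\mathcal M.$$

The matrix $B$ is supported on the nonpositive eigenspaces of $Z(w(\alpha))$. Hence $DB=0$ and $J(0,B)=(0,B/\sigma)$. An uncorrected step therefore acts by

$$\alpha\mapsto\frac{\sigma\tau}{1+\sigma\tau}\,\alpha. \tag{19}$$

Take $w^1=w(1)$. Properties 1 and 3 follow at once.

In SSNCP, every trial point is $w(1)$, and every iterate has residual at most $\|B\|$. Acceptance requires $\varsigma_k\ge(1-\nu)\|B\|$, which holds only finitely often. Property 2 now follows from (19). ∎

The hypothesis holds at every relative boundary point of the dual solution set. Indeed, an optimal slack of maximal rank contains the ranges of all the others. Every segment of dual solutions ending there can thus be prolonged, which makes the point relatively interior.

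**Example 10.** Let $n=2$, $C=E_{11}$, $\mathcal AX=X_{11}-X_{00}$ and $b=0$. Then $S(y)=\operatorname{diag}(y,1-y)$, both Slater conditions hold, and $W_*=[0,1]\times\{0\}$.

From $S(y)=F_X+(\Pi(Z)-Z)/\sigma$ we get $\operatorname{dist}(y,[0,1])\le f$ and

$$\tfrac12\operatorname{tr}\Pi(Z)=\langle\Pi(Z),F_X\rangle+(y-\tfrac12)F_y .$$

So $X=O(f)$ on bounded sets, and (2) holds.

Theorem 9 applies at $w_*=(0,0)$. In fact, for small $y$ of either sign, the point $(y,\sigma yE_{00})\in\mathcal M$ has $D=0$. The Newton step changes only $X_{00}$, and the correction restores it. For $y<0$, the solution nearest to this fixed point is $w_*$. A run from there that accepts every step is constant. Hence (L) also fails for the implemented Jacobian with exact solves.

### 4.4 The condition for quadratic convergence

We return to a general problem (1) and identify the hypothesis that (L) lacks.

**Theorem 11.** *Let $w_*\in W_*$, $\theta\in(0,\bar\theta)$, $\kappa>0$ and $\delta\in(0,1)$. The following statements, each required uniformly for $w\in\mathcal M\setminus W_*$ near $w_*$, are equivalent.*

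1. *$\operatorname{dist}(w,W_*\cap\mathcal M)\le\ell f(w)$ for some constant $\ell$.*
2. *The step (4) with $D_0=\delta I$ and $\tau=\kappa f$ satisfies $\|w^+-w\|=O(f)$ and $f(w^+)=O(f^2)$.*
3. *Some map $w\mapsto w^+\in\mathcal M$ satisfies $\|w^+-w\|=O(f)$ and $f(w^+)\le\varrho f$, with a constant $\varrho<1$.*

*If they hold, SSNCP with $D_0=\delta I$ converges finitely or Q-quadratically from every point of $\mathcal M$ near $w_*$. They do hold if (2) holds and $w_*$ is in the relative interior of $W_*$.*

*Proof.* Clearly 2 implies 3. If 3 holds, iterate the map from $w$ near $w_*$. The path has length $O(f)$ and converges to a point of $W_*\cap\mathcal M$. This gives 1.

Assume 1. We first extend $F$ smoothly from $\mathcal M$. Near the spectrum of $Z_*$, define scalar functions by

- $\psi(\lambda)=\delta\lambda$ and $\chi(\lambda)=\lambda$ near zero;
- $\psi(\lambda)=\max(\lambda,0)$ and $\chi(\lambda)=0$ near the nonzero eigenvalues.

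The corresponding matrix functions are analytic near $Z_*$. Let $\hat F$ be $F$ with $\Pi$ replaced by $\psi$, and put $\Delta(w)=\chi(Z(w))$. Near $w_*$ we have $\mathcal M=\{\Delta=0\}$ and $\mathcal P_\theta(w)=w-(0,\Delta(w))$.

On $\mathcal M$ we have $\hat F=F$. The divided difference formula for matrix functions gives $\hat F'=J$ there. It also shows that $\Delta'(w)d$ is the zero-eigenvalue block of $H$. So $\ker\Delta'(w)$ is the tangent space $T_w\mathcal M$. By (3),

$$\sigma\langle d,Jd\rangle\ge\delta(1-\delta)\|\Delta'(w)d\|^2,$$

and hence $\ker J(w)\subset T_w\mathcal M$.

We next show that $J$ has constant rank on $W_*\cap\mathcal M$ near $w_*$. Let $\bar w$ be such a point, and let $u\in T_{\bar w}\mathcal M$ be orthogonal to $\ker J(\bar w)$. Take a curve $w(s)=\bar w+su+O(s^2)$ in $\mathcal M$, and let $\bar w(s)$ be a nearest point of $W_*\cap\mathcal M$. The quotients $(\bar w(s)-\bar w)/s$ are bounded as $s\downarrow0$, and each cluster point $u'$ lies in $\ker J(\bar w)$. Statement 1 gives

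$$\|u\|\le\|u-u'\|\le\ell\|J(\bar w)u\|.$$

The singular values of $J(\bar w)$ restricted to $T_{\bar w}\mathcal M$ thus lie in $\{0\}\cup[1/\ell,\infty)$. They are continuous in $\bar w$, so the number of zero singular values is constant near $w_*$. This number equals $\dim\ker J(\bar w)$.

It follows that $J(\bar w)$ has constant rank, so its least nonzero singular value is bounded below. Since $\Delta'(\bar w)$ vanishes on $\ker J(\bar w)$,

$$\|\Delta'(\bar w)u\|=O(\|J(\bar w)u\|)\quad\text{for all }u, \tag{20}$$

uniformly in $\bar w$.

Now take $w\in\mathcal M\setminus W_*$ and a nearest $\bar w\in W_*\cap\mathcal M$. Put $e=w-\bar w=O(f)$ and $u=e+d$. Then

$$(J(w)+\tau I)u=\tau e+J(w)e-F(w)=O(f^2).$$

So $u=O(f)$, $d=O(f)$ and $J(\bar w)u=O(f^2)$. Taylor expansion at $\bar w$ and (20) give $\hat F(w+d)=O(f^2)$ and $\Delta(w+d)=O(f^2)$. The correction therefore has length $O(f^2)$, and $F(w^+)=\hat F(w^+)=O(f^2)$. This proves 2.

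By 2, iterates starting near $w_*$ stay near it, pass (5), and converge to a solution $w^\infty$. Summing the steps and using the Lipschitz continuity of $F$ gives $\|w^k-w^\infty\|\asymp f_k$. The convergence is thus Q-quadratic.

Finally, the ranks of $X$ and $S(y)$ are constant on the relative interior of the convex set $W_*$. Near a relative interior point we therefore have $W_*\subset\mathcal M$, and (2) implies 1. ∎

The implication from 3 to 1 is the familiar principle that linear convergence forces an error bound (see Luke et al., 2020). The term $\delta(1-\delta)$ is used by Lin et al. (2026, Remark 3.6) to prove nonsingularity. Here $J$ may be singular, and (20) takes the place of an inverse bound.

### 4.5 Complexity analysis

A harmful correction can leave all the work to the safeguard step. This gives our last lower bound.

**Theorem 12.** *Fix admissible parameters of SSNCP, with $D_0=0$ and $0<\theta<\min(1,\sigma)$.*

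1. *If $\beta=1$, there are starting points for Example 10 from which reaching $f_k^2\le\varepsilon$ takes $\Theta(\varepsilon^{-\sigma\kappa_1/2})$ iterations. Thus (G) fails when $\sigma\kappa_1>3$.*
2. *For every small $\varepsilon$ there is a $3\times3$ problem, satisfying both Slater conditions and with data bounded independently of $\varepsilon$, that has the following property. From a point within distance one of $W_*$, reaching $f_k^2\le\varepsilon$ requires $k\ge c\,\varepsilon^{-1/(1-\beta)}$ if $\beta<1$, and $k\ge e^{c/\varepsilon}$ if $\beta=1$. The constant $c$ is independent of $\varepsilon$.*

*Proof.* For $\beta=1$, Theorem 9 gives $f_k\asymp k^{-1/(\sigma\kappa_1)}$. This proves part 1.

For part 2, let $s=\sqrt{32\varepsilon}$ and $\bar y=\theta/(4\sigma)$. Take

$$C=E_{11},\qquad \mathcal AX=(X_{11}-X_{00},\ sX_{22}),\qquad b=(0,s).$$

The matrix $X=I$ and the vector $y=(1/2,-1)$ are strictly feasible. Start from $y=(\bar y,0)$ and $X=\operatorname{diag}(\sigma\bar y,0,5/4)$. This point is within distance one of the solution $((\bar y,0),E_{22})$.

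The iterates remain diagonal, and the Newton system splits into two parts with a common $\tau$. The variables $(y_1,X_{00},X_{11})$ follow $w(\alpha)$ from the proof of Theorem 9, with $B=\bar yE_{00}$.

For the other part, put $e=(y_2,X_{22}-1)$. While $Z_{22}>0$, its residual is $u=Te$, and a Newton step gives

$$e^+=(I+T/\tau)^{-1}e,\qquad T=\begin{pmatrix}\sigma s^2&s\\-s&0\end{pmatrix}.$$

Since $T$ is monotone, $\|e\|\le1/4$ is preserved. For $\sigma s\le1$ this implies $Z_{22}>1/2$, so the correction never affects this part. From $u=(I+T/\tau)u^+$ and $\|T\|\le2s$,

$$\|u^+\|^2\le\|u\|^2\le\big(1+2\sigma s^2/\tau+4s^2/\tau^2\big)\|u^+\|^2. \tag{21}$$

Initially $\|u\|=s/4$.

Every trial point has residual at least $\bar y$, and every iterate has residual at most $\bar y+s/4$. If $s\le(1-\nu)\bar y$, all trials are rejected once $\varsigma_k<(1-\nu)\bar y/2$. This happens from an index $k_0$ that is independent of $s$.

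For $k\le k_0$, (19) bounds $\alpha$, and hence $f_k$, below independently of $s$. Therefore every step taken has $\tau_k\ge ck^\beta$. By (21),

$$f_k^2\ge\frac{s^2}{16}\exp\Big(-c's^2\sum_{j<k}j^{-\beta}\Big),$$

with $c'$ independent of $s$. Since $s^2/16=2\varepsilon$, the inequality $f_k^2\le\varepsilon$ forces $\sum_{j<k}j^{-\beta}\ge c/\varepsilon$. Both bounds follow. ∎

For $\beta<1$, part 2 rules out (G) with constants depending only on the parameters, the size of the data and the initial distance. It leaves open a bound with arbitrary problem-dependent constants.

## 5 Conclusion

Identifying a manifold on which the optimality system is smooth does not turn a local error bound into superlinear convergence. Over all SDPs satisfying the error bound and all admissible choices in SSNCP, the worst-case residual exponent of accepted runs is exactly $1/2$. Quadratic convergence is recovered with an averaged Jacobian and an error bound relative to the manifold.

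These results concern fixed thresholds and exact arithmetic. They do not contradict the global convergence statement or the numerical results of Deng et al. (2025a). Under the ordinary error bound, we do not know whether the limiting exponent $1$ obtained for rule (I) is the worst possible for that rule.
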